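\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Th}{\widehat{\mathcal{T}}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ed}{\,\mathrm{d}}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title[Finite volume optimal transport on simplicial meshes]{Dimension thresholds for two-point finite volume optimal transport on simplicial meshes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Natale and Todeschi proved that their Two-Point Flux Approximation (TPFA) schemes approximate the quadratic transport cost of smooth positive solutions with error $O(h+\tau+\eta_h)$, where $\eta_h$ measures the anisotropy of the mesh. In the plane, circumcenters give $\eta_h=0$. We show that on tetrahedra containing their circumcenters the same choice forces $\eta_h>1/500$. We then construct one pair of smooth positive densities whose discrete cost stays a fixed amount below the exact one on all sufficiently fine, quasi-uniform and regular simplicial meshes, for means that are smooth near the diagonal, in the following cases: in dimension $d\ge3$ with circumcenters or with symmetric means; in dimension three with circumcentric nested meshes; and in dimension $d\geq4$ with any centers and any weights bounded away from zero. These dimensions are optimal. In particular, from the right-angled hyperbolic $120$-cell we construct a tetrahedral mesh of $\R^3$ with interior centers and no anisotropy.
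\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Finite volumes are attractive for dynamical optimal transport because they conserve mass locally and can be used on unstructured grids. They are, however, more sensitive to the grid here than for elliptic equations. The density is itself an unknown, so it can collect in the cells through which transport happens to be cheap. The convergence theory therefore asks that every cell be almost isotropic. On acute triangulations of a planar domain it suffices to take circumcenters as cell centers.

In this work we ask whether the isotropy requirement can be met by simplices in higher dimension. With circumcenters it cannot, and the scheme computes a wrong distance. With other centers lying well inside their cells, it can be met in dimension three and in no higher dimension.

\subsection{Dynamical formulation}

Let $\Omega\subset\R^d$ be convex and compact, with nonempty interior. By a \emph{smooth geodesic} we mean a pair $\rho,\phi\in C^\infty([0,1]\times\Omega)$, with $\rho(t,\cdot)$ a strictly positive probability density, such that
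\begin{equation}\label{eq:geo}
\partial_t\rho+\nabla\cdot(\rho u)=0,\qquad \partial_t\phi+\tfrac12|u|^2=0,\qquad u=\nabla\phi,
\end{equation}
and $u$ is tangent to $\partial\Omega$. These are the optimality conditions of the Benamou--Brenier problem \cite{BB}. The Wasserstein distance $W_2$ between $\rho^{in}=\rho(0,\cdot)$ and $\rho^f=\rho(1,\cdot)$ satisfies
\begin{equation}\label{eq:W}
W_2^2=\int_0^1\!\!\int_\Omega\rho|u|^2=2\int_\Omega\phi(1,\cdot)\rho^f-2\int_\Omega\phi(0,\cdot)\rho^{in}.
\end{equation}
We call the geodesic \emph{interior} if $\phi$ vanishes near $[0,1]\times\partial\Omega$.

\subsection{Discretization and isotropy}

Convergence of discrete transport distances on Cartesian grids was proved by Gigli and Maas \cite{GM}. For general TPFA meshes, Gladbach, Kopfer and Maas \cite{GKM} showed that an asymptotic isotropy condition is sufficient. It is implied in the interior by the superadmissibility of \cite{EGH}. They also showed that convergence fails if isotropy is violated in a fixed direction throughout an open set, and exhibited such meshes in dimensions one and two. The limit on a periodic graph is described by a cell formula in \cite{GKMP}. Lavenant \cite{Lav} treated the fully discrete problem under the isotropy assumption, and Ishida and Lavenant \cite{IL} obtained rates for a different, monotone discretization.

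Our starting point is the work of Natale and Todeschi \cite{NT}. They consider a non-enriched scheme and a scheme on nested meshes in dimension two or three. For the linear reconstruction and smooth positive solutions they prove \cite[Theorem 3.4]{NT}
\begin{equation}\label{eq:NT}
|W_{N,\Tc}^2-W_2^2|\le C(h+\tau+\eta_h),
\end{equation}
where $h$ and $\tau$ are the step sizes and $\eta_h$ is the isotropy defect. They state that circumcenters give exact isotropy, and they describe their nested meshes for triangles. The statement on circumcenters is true in the plane, where their computations take place.

It is elementary that a general tetrahedron is not isotropic; see \cite{AHKS} for related differences between triangular and tetrahedral Laplacians. To our knowledge, the works above do not decide whether a good choice of simplices, centers or reconstruction can make the defect vanish.

\subsection{Obstructions and a construction}

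We work with quasi-uniform simplicial meshes and with means that are smooth near the diagonal, in the sense of \eqref{eq:reg} and \eqref{eq:mean}. Theorem \ref{th:gap} gives a single smooth geodesic for which
\[
W_{N,\Tc}^2\le W_2^2-c,\qquad c>0,
\]
for \emph{every} sufficiently fine discretization of one of the following types:
\begin{enumerate}
\item[(a)] $d\ge3$, non-enriched scheme, circumcenters, arbitrary weights in the means;
\item[(b)] $d\ge3$, non-enriched scheme, arbitrary centers, all weights equal to $1/2$;
\item[(c)] $d\ge4$, non-enriched scheme, arbitrary centers, weights bounded away from zero;
\item[(d)] $d=3$, the nested scheme of \cite{NT} built on uniformly well-centered tetrahedra.
\end{enumerate}
Case (a) concerns Delaunay meshes. Case (b) includes the logarithmic mean. Case (c) includes the means of \cite{NT} whenever the centers are uniformly inside their cells. Thus the term $\eta_h$ in \eqref{eq:NT} cannot be removed along any such family. The error can be large: on the body-centered cubic mesh we give an example with $W^2_{N,\Tc}\to\frac23W_2^2$.

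The dimensions in (a)--(c) are optimal. For (a) and (b) this is shown by equilateral triangles. For (c) we construct in theorem \ref{th:exist} an exactly isotropic, quasi-uniform tetrahedral mesh of $\R^3$ with uniformly interior centers. On it the error is $O(h+\tau)$ for interior smooth geodesics. This mesh is not fitted to $\partial\Omega$.

The link between these results is that an isotropic simplex is orthocentric, that is, its altitudes meet. The facts on orthocentric simplices that we use go back to Egerv\'ary and Fiedler (see \cite{EHM}), and we rederive them. Case (c) then rests on the nonexistence theorems for acute triangulations of Kopczy\'nski, Pak and Przytycki \cite{KPP}. The idea of lowering the cost by an oscillating density comes from \cite{GKM}; we need a fully discrete version, uniform in the mesh, for fixed data.

Acute triangulations of $\R^3$ are known \cite{ESU,KPP}, those of \cite{KPP} being based on the $600$-cell. Acuteness is an open condition, whereas orthocentricity imposes two equations on each tetrahedron. We solve these equations by enclosing a horoball between walls of a right-angled hyperbolic tiling. This adapts a device of Scott \cite{Scott} and of Agol, Long and Reid \cite{ALR}. Another relation between acute triangulations and right-angled polyhedra appears in \cite{KW}.

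\subsection{Structure of the paper}

Section \ref{sec:scheme} defines the schemes. Section \ref{sec:iso} contains the geometric obstructions, and section \ref{sec:gap} turns them into lower bounds on the error. The isotropic tetrahedral mesh is constructed in section \ref{sec:exist}.

\section{Finite volume discretization}\label{sec:scheme}

\subsection{The meshes}\label{ssec:mesh}

A mesh $\Tc$ of size $h$ is a finite face-to-face family of $d$-simplices of diameter at most $h$. Their union $\Omega_\Tc\subset\Omega$ is required to contain all points of $\Omega$ at distance more than $h$ from $\partial\Omega$. This includes fitted meshes, for which $\Omega_\Tc=\Omega$. We write $\Sigma$ for the set of internal faces $\sigma=K|L$, and $\Sigma_K$ for those of $K$. The measures of cells and faces are $m_K$ and $m_\sigma$, the outward unit normal is $n_{K,\sigma}$, and $\bar x_\sigma$ is the centroid of $\sigma$. A cell is \emph{internal} if all its faces are.

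Each cell has a center $x_K$, and we assume the TPFA admissibility condition $x_L-x_K=d_\sigma n_{K,\sigma}$ with $d_\sigma>0$. We fix $\zeta\ge2$ and assume that
\begin{equation}\label{eq:reg}
K\text{ contains a ball of radius }h/\zeta,\qquad \operatorname{dist}(x_K,K)\le\zeta h,\qquad d_\sigma\ge h/\zeta
\end{equation}
for all $K$ and $\sigma$. The same definitions apply to tilings of $\R^d$.

Densities are constant on the simplices. Fluxes live on the faces of a mesh $\Th$, for which we use the same notation. In the \emph{non-enriched scheme}, $\Th=\Tc$.

In the \emph{nested scheme}, $d=3$ and $x_K$ is the circumcenter of $K$. We assume that $\Tc$ is uniformly well-centered: $x_K$ lies in $K$, and the circumcenter $c_\sigma$ of each face lies in $\sigma$, at distance at least $h/\zeta$ from the respective boundary. For each vertex $v_i$ of $K$, let $K_i$ be the union of the six tetrahedra spanned by $v_i$, the midpoint of an edge $e\ni v_i$, the point $c_\sigma$ for a face $\sigma\supset e$, and $x_K$. The cells $K_i$, with their circumcenters $(v_i+x_K)/2$ as centers, form $\Th$. This is the three-dimensional form of the subdivision in \cite[Section 2.1]{NT}. It is admissible, since neighboring centers differ by $(v_j-v_i)/2$ or by $(x_L-x_K)/2$.

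\subsection{Means and the isotropy tensor}

Each internal face $\sigma=K|L$ of $\Th$ carries weights $\theta_{K,\sigma},\theta_{L,\sigma}\geq 0$ with sum one. It also carries a concave, positively $1$-homogeneous mean $M_\sigma:[0,\infty)^2\to[0,\infty)$ such that
\begin{equation}\label{eq:mean}
0\le\theta_{K,\sigma}a+\theta_{L,\sigma}b-M_\sigma(a,b)\le\zeta(a-b)^2 .
\end{equation}
The first inequality is required for all $a,b\ge0$, and the second for $a,b\in[\frac12,\frac32]$. Such a mean is nondecreasing in each variable and at least $\min(a,b)$. The weighted linear and harmonic means and the logarithmic mean are allowed, but the minimum is not.

When every center lies in its cell, let $d_{K,\sigma}$ be the distance from $x_K$ to the hyperplane of $\sigma$. The \emph{geometric weights} $\theta_{K,\sigma}=d_{K,\sigma}/d_\sigma$ are those of \cite{NT}, with $d_{K,\sigma}$ read in the way that makes them sum to one in every dimension. For the nested scheme we use geometric weights on both $\Tc$ and $\Th$. In case (c) we assume $\theta_{K,\sigma}\ge1/\zeta$.

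For a cell of either mesh, set $\ell_{K,\sigma}=\theta_{K,\sigma}d_\sigma$ and
\[
A_K=\frac1{m_K}\sum_{\sigma\in\Sigma_K}m_\sigma\ell_{K,\sigma}\,n_{K,\sigma}\otimes n_{K,\sigma}.
\]
The defect $\eta_h$ in \eqref{eq:NT} is the least $\eta\geq0$ such that $A_K\le(1+\eta)\Id$ for all $K\in\Th$.

The point $z_\sigma=x_K+\ell_{K,\sigma}n_{K,\sigma}$ is the same from both sides of $\sigma$. For an internal cell, the divergence theorem gives $\sum_\sigma m_\sigma n_{K,\sigma}\otimes(\bar x_\sigma-x_K)=m_K\Id$. Hence
\begin{equation}\label{eq:div}
m_K(A_K-\Id)=\sum_{\sigma\in\Sigma_K}m_\sigma\,n_{K,\sigma}\otimes(z_\sigma-\bar x_\sigma).
\end{equation}

\subsection{Discrete problem}

Let $\tau=1/(N+1)$ and $t^k=k\tau$. A flux on $\Th$ satisfies $F_{K,\sigma}=-F_{L,\sigma}$, and $\dv_KF=m_K^{-1}\sum_{\sigma\in\Sigma_K}m_\sigma F_{K,\sigma}$. Write $\bar r^k=(r^k+r^{k-1})/2$ and $D r^k=(r^k-r^{k-1})/\tau$. The discrete distance is defined by
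\begin{equation}\label{eq:Wh}
W_{N,\Tc}^2=\inf\Big\{\sum_{k=1}^{N+1}\tau\sum_{\sigma=K|L}m_\sigma d_\sigma\frac{|F^k_{K,\sigma}|^2}{M_\sigma(\bar r^k_K,\bar r^k_L)}\ :\ Dr^k+\dv F^k=0\text{ on }\Th\Big\},
\end{equation}
with $0/0=0$ and $a/0=+\infty$ for $a>0$. Here each $r^k$ is nonnegative and constant on the simplices of $\Tc$, and $r^0$, $r^{N+1}$ are the averages of $\rho^{in}$, $\rho^f$ on them. We always assume that the mesh is fitted or that the geodesic is interior. For small $h$, no mass then crosses $\partial\Omega_\Tc$.

\section{Isotropy of simplicial meshes}\label{sec:iso}

\subsection{A single simplex}

Let $K$ have vertices $v_0,\dots,v_d$. Denote by $\sigma_i$ the face opposite to $v_i$, by $n_i$ its outward normal and by $H_i$ the corresponding height. The barycentric coordinates have gradients $g_i=-n_i/H_i$. Let $\alpha_{ij}$ be the dihedral angle between $\sigma_i$ and $\sigma_j$, so that $\cos\alpha_{ij}=-n_i\cdot n_j$.

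Take any numbers $\ell_i\ge0$. Since $m_{\sigma_i}H_i=d\,m_K$, we have
\[
A:=\frac1{m_K}\sum_i m_{\sigma_i}\ell_i\,n_i\otimes n_i=\sum_iw_i\,g_i\otimes g_i,\qquad w_i:=d\,\ell_iH_i .
\]
From $g_k\cdot(v_i-v_j)=\delta_{ki}-\delta_{kj}$ we obtain the basic identity
\begin{equation}\label{eq:edge}
(v_i-v_j)\cdot A(v_i-v_j)=w_i+w_j\qquad(i\ne j).
\end{equation}

Suppose that $A$ is positive definite. Then at most one $w_i$ vanishes. If none does, put $q=(\sum_i1/w_i)^{-1}$ and $p_i=q/w_i$. If $w_k=0$, put $q=0$ and $p_i=\delta_{ik}$. In both cases $\sum p_i=1$ and $w_ip_i=q$. Let $o=\sum p_iv_i$. Since $g_k\cdot(v_i-o)=\delta_{ki}-p_k$ and $\sum g_k=0$,
\begin{equation}\label{eq:ortho}
A(v_i-o)=w_ig_i,\qquad\text{and so}\qquad w_j\,g_i\cdot A^{-1}g_j=\delta_{ij}-p_i .
\end{equation}
If all $w_i$ are positive, the vectors $\xi_i=g_i/(g_i\cdot A^{-1}g_i)^{1/2}$ therefore satisfy
\begin{equation}\label{eq:cos}
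-\xi_i\cdot A^{-1}\xi_j=a_ia_j\quad(i\neq j),\qquad a_i:=\Big(\frac{p_i}{1-p_i}\Big)^{1/2}.
\end{equation}

\begin{lemma}\label{lem:simplex}
One has $A=\Id$ if and only if
\begin{equation}\label{eq:w}
|v_i-v_j|^2=w_i+w_j\qquad\text{for all }i\ne j.
\end{equation}
In that case, with $S=\sum_i(v_i-o)$, the following hold:
\begin{enumerate}
\item the point $y=o+S/d$ satisfies $y+\ell_in_i=\bar x_{\sigma_i}$, and $(d\,\ell_i)^2=w_i-q$;
\item the circumcenter is $o+S/2$, and $w_i-w_j=S\cdot(v_i-v_j)$;
\item if all $\ell_i>0$, then $\cos\alpha_{ij}=a_ia_j>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
A quadratic form is determined by its values on the edges of a simplex, so the equivalence follows from \eqref{eq:edge}. Let $A=\Id$ and take $o$ as origin. By \eqref{eq:ortho},
\[
v_i=w_ig_i=-d\,\ell_in_i,\qquad v_i\cdot v_j=w_i\delta_{ij}-q,\qquad S\cdot v_i=w_i-(d+1)q .
\]
Point (1) follows because $\bar x_{\sigma_i}=(S-v_i)/d$. Point (2) follows because $|v_i-S/2|^2=|S|^2/4+dq$ does not depend on $i$. Point (3) is \eqref{eq:cos}.
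\end{proof}

The point $y$ equals the circumcenter for every isotropic triangle. For $d\geq3$ it does so only if $S=0$, that is, only for the regular simplex.

\subsection{Circumcenters in dimension three}

The next bound does not use \eqref{eq:reg}.

\begin{proposition}\label{prop:500}
Let $d=3$, with circumcenters and geometric weights. Consider an edge surrounded by internal tetrahedra, each containing its circumcenter. For one of them, $A_K$ has an eigenvalue larger than $1+1/500$.
\end{proposition}

\begin{proof}
Let $\eta=1/500$ and suppose that $A=A_K\le(1+\eta)\Id$. We show that all dihedral angles of $K$ lie strictly between $60^\circ$ and $72^\circ$. Such angles cannot add up to $360^\circ$, so this proves the claim.

The circumcenter has barycentric coordinates $\lambda_j=\ell_j/H_j$. Thus $3\lambda_j=w_j|g_j|^2$ and $\operatorname{tr}A=3$, which gives $A\ge(1-2\eta)\Id$. Put $\kappa=(1+\eta)/(1-2\eta)$. By \eqref{eq:edge} and \eqref{eq:ortho}, for $j\neq i$ the number $3\lambda_j|v_i-v_j|^2$ lies within a factor $\kappa$ of $(1-p_j)(w_i+w_j)$. The sum $\sum_j\lambda_j|v_i-v_j|^2$ is twice the squared circumradius, whatever $i$. Hence the four numbers
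\[
T_i=\sum_{j\ne i}(1-p_j)(w_i+w_j)=w_i+\sum_jw_j-2q
\]
lie within a factor $\kappa^2$ of each other.

Rescale so that $\max w_i=1$, and let $\omega=\min w_i$. Since $q\ge\omega/4$, we have $\max T_i\le4+\omega/2\le9/2$. Therefore
\[
1-\omega=\max T_i-\min T_i\le\tfrac92(1-\kappa^{-2})<0.054 .
\]
It follows that $a_ia_j\in[\omega/3,1/(3\omega)]\subset[0.315,0.353]$. The bounds on $A$ and \eqref{eq:cos} give $|\xi_i\cdot\xi_j+a_ia_j|\le2\eta$ and $|\xi_i|^2\in[1-2\eta,1+\eta]$. Consequently
\[
\cos72^\circ<0.31<\frac{0.311}{1.002}\le\cos\alpha_{ij}\le\frac{0.357}{0.996}<\cos60^\circ .\qedhere
\]
\end{proof}

Nesting divides the anisotropy by exactly four.

\begin{lemma}\label{lem:nested}
In the nested scheme, every internal $K\in\Tc$ satisfies
\[
\frac1{m_K}\sum_{i=0}^3m_{K_i}A_{K_i}-\Id=\frac14(A_K-\Id).
\]
In particular $\eta_h>1/2000$ as soon as some edge is surrounded by internal tetrahedra.
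\end{lemma}

\begin{proof}
Let $f_{ij}$ be the area of $K_i\cap K_j$ and $t_{ij}=(v_j-v_i)/|v_j-v_i|$. The center of $K_i$ is at distance $|v_j-v_i|/4$ from the plane of this face, and at distance $d_{K,\sigma}/2$ from the plane of each face $\sigma\ni v_i$ of $K$. Hence $\sum_im_{K_i}A_{K_i}=\frac12(m_KA_K+B)$, where
\[
B=\sum_{i<j}f_{ij}\,t_{ij}\otimes(v_j-v_i)=-\sum_i\Big(\sum_{j\neq i}f_{ij}t_{ij}\Big)\otimes v_i=\sum_\sigma n_{K,\sigma}\otimes\sum_{v_i\in\sigma}|\sigma\cap K_i|\,v_i .
\]
The last equality holds because the outward normal of $K_i$ has integral zero.

Let $\beta_i$ be the barycentric coordinates of $c_\sigma$ in $\sigma$. Then $|\sigma\cap K_i|=(1-\beta_i)m_\sigma/2$, so the last inner sum equals $m_\sigma(\bar x_\sigma-\frac12(c_\sigma-\bar x_\sigma))$. Since $z_\sigma=c_\sigma$, identity \eqref{eq:div} gives $B=m_K\Id-\frac12m_K(A_K-\Id)$. This proves the formula. The bound on $\eta_h$ follows from proposition \ref{prop:500}.
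\end{proof}

\subsection{Rigidity}

We use two results of \cite{KPP}, where a simplex is called acute if all its dihedral angles are. For $d\ge5$, the space $\R^d$ has no triangulation by acute simplices (Theorem C there). The space $\R^4$ has none in which the ratios of edge lengths within each simplex are uniformly bounded (Theorem 5.1 there).

\begin{proposition}\label{prop:rigid}
In each of the cases \textup{(a)}, \textup{(b)} and \textup{(c)}, no admissible simplicial tiling of $\R^d$ satisfying \eqref{eq:reg} has $A_K=\Id$ for all $K$.
\end{proposition}

\begin{proof}
Suppose that one exists, and apply lemma \ref{lem:simplex} to each cell with $\ell_i=\ell_{K,\sigma_i}$. By \eqref{eq:w}, $w_i=(v_j-v_i)\cdot(v_k-v_i)$ for distinct $i,j,k$. Since $d\ge3$, two neighboring cells therefore assign the same number $w$ to each vertex of their common face.

\emph{Case (a).} By point (1) of the lemma,
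\[
y_L-y_K=(\ell_{K,\sigma}+\ell_{L,\sigma})n_{K,\sigma}=x_L-x_K\qquad\text{for }\sigma=K|L .
\]
So $x_K-y_K=(\frac12-\frac1d)S_K$ does not depend on $K$, and neither does $S=S_K$. By point (2), $w-S\cdot v$ takes a single value on the vertices of each cell. This value passes from a cell to its neighbors, so it is constant. As $0\le w\le h^2$ and the cells cover $\R^d$, we must have $S=0$.

All cells are then regular, with $\cos\alpha_{ij}=1/d$. Their angles around a $(d-2)$-dimensional face add up to $2\pi$, so $\cos(2\pi/n)=1/d$ for an integer $n\geq3$. But this cosine is nonpositive for $n\le4$, irrational for $n=5$, and at least $1/2$ for $n\ge6$.

\emph{Case (c).} All $\ell_{K,\sigma}$ are positive, so all cells are acute by point (3). In view of \eqref{eq:reg}, this contradicts the results of \cite{KPP}.

\emph{Case (b).} By case (c) we may take $d=3$. Again all cells are acute. Let $\sigma=K|L$ and let $s$ be the sum of $1/w$ over the vertices of $\sigma$. If $w$ is the number attached to the fourth vertex of $K$, point (1) gives
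\[
9\ell_{K,\sigma}^2=w-\frac1{s+1/w}=\frac{sw^2}{1+sw},
\]
which is strictly increasing in $w$. Since $\ell_{K,\sigma}=\ell_{L,\sigma}$, the fourth vertices of $K$ and $L$ carry the same number. By \eqref{eq:w}, $K$ and $L$ are mirror images across $\sigma$. The dihedral angles around any edge are thus all equal to $2\pi/n$, for some $n\ge5$ depending on the edge.

The arithmetic-geometric mean inequality gives $\prod_i(1-p_i)\ge81\prod_ip_i$. Hence the cosines at two opposite edges have product $a_0a_1a_2a_3\le1/9$. As $\cos60^\circ\cos72^\circ>1/9$, every edge has $n=5$. Then all products $a_ia_j$ are equal, so $p_i=1/4$ and $\cos72^\circ=1/3$, which is false.
\end{proof}

\begin{corollary}\label{cor:dense}
There exist $R,\gamma>0$, depending only on $d$ and $\zeta$, with the following property. In the cases \textup{(a)}, \textup{(b)} and \textup{(c)}, every open ball of radius $Rh$ contained in $\Omega_\Tc$ contains a cell with $|A_K-\Id|\ge\gamma$.
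\end{corollary}

\begin{proof}
Otherwise, after translating and rescaling, there are meshes of size $1$ covering $B(0,n)$, all in the same case, with $|A_K-\Id|<1/n$ for all cells in that ball. By \eqref{eq:reg}, the number of cells meeting a given bounded set is uniformly bounded. Along a diagonal subsequence the incidence relations stabilize locally, and the vertices, centers and weights converge.

The limit simplices are nondegenerate and cover $\R^d$. The piecewise affine nodal basis functions are uniformly Lipschitz on $B(0,n)$, so they converge to continuous functions. It follows that two limit simplices meet exactly in the hull of their common vertices. Admissibility, \eqref{eq:reg} and the conditions defining (a)--(c) pass to the limit, where $A_K=\Id$ for all $K$. This contradicts proposition \ref{prop:rigid}.
\end{proof}

\section{Failure of convergence}\label{sec:gap}

In this section $(\rho,\phi)$ is a smooth geodesic, $h+\tau$ is small, and $K,L$ denote cells of $\Th$. Constants may depend on $\zeta$, $\Omega$ and the smooth functions involved, but not otherwise on the discretization. The regularity assumptions give $m_K\ge ch^d$ and $\sum_{\sigma\in\Sigma_K}m_\sigma d_\sigma\le Cm_K$.

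Let $P$ be the operator that averages over each simplex of $\Tc$. We regard $A$ as a piecewise constant field on $\Th$ and set $E=P(A-\Id)$. This field is bounded. On an internal simplex $K'$ it equals $A_{K'}-\Id$ for the non-enriched scheme, and $\frac14(A_{K'}-\Id)$ for the nested one.

\subsection{Upper and lower bounds}

By \eqref{eq:div}, the anisotropy is the divergence of a flux of size $h$. Mass can therefore be rearranged according to $E$ at almost no cost.

\begin{lemma}\label{lem:comp}
Let $Q$ be a smooth field of symmetric matrices on $[0,1]\times\Omega$.
\begin{enumerate}
\item Uniformly in $t$, one has $\int_{\Omega_\Tc}Q:E\ed x=O(h)$.
\item If $Q$ has compact support in $(0,1)\times\operatorname{int}\Omega$ and $\rho+Q:E\ge\varepsilon>0$, then
\[
W_{N,\Tc}^2\le\int_0^1\sum_{\sigma=K|L}m_\sigma d_\sigma\frac{(\rho\,u\cdot n_{K,\sigma})^2}{M_\sigma(\rho+Q:E_K,\ \rho+Q:E_L)}\ed t+C_\varepsilon(h+\tau),
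\]
where $\rho$, $u$ and $Q$ are evaluated at $(t,\bar x_\sigma)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Define a flux by $G_{K,\sigma}(t)=n_{K,\sigma}\cdot Q(t,\bar x_\sigma)(z_\sigma-\bar x_\sigma)$. Both $G$ and $\partial_tG$ are $O(h)$, so their divergences are bounded. On internal cells, \eqref{eq:div} gives
\begin{equation}\label{eq:divG}
\dv_KG(t)=Q(t,x):(A_K-\Id)+O(h),\qquad x\in K .
\end{equation}
The other cells have total volume $O(h)$, and $\sum_Km_K\dv_KG=0$. Replacing $A-\Id$ by $E$ changes its integral against $Q$ by $O(h)$. This proves (1).

For (2), let $\rho^k_K$ be the average of $\rho(t^k,\cdot)$ on $K$. Let $J^k_{K,\sigma}$ be the average of $\rho u\cdot n_{K,\sigma}$ on $[t^{k-1},t^k]\times\sigma$. By \eqref{eq:geo}, $D\rho^k+\dv J^k=0$. The same equation is then satisfied by
\[
s^k=\rho^k+\dv G(t^k),\qquad \tilde J^k=J^k-\frac{G(t^k)-G(t^{k-1})}\tau .
\]
Moreover $Ds^k$ is bounded, and $s^k=\rho^k$ for $k=0$ and $k=N+1$.

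For every function $f$ on $\Th$ there is a flux $Yf$ with $\dv Yf=Pf-f$ and $\|Yf\|_\infty\le Ch\|f\|_\infty$. In the non-enriched scheme take $Yf=0$. In the nested scheme, the four numbers $\mu_i=m_{K_i}(Pf-f)_{K_i}$ of a tetrahedron have sum zero. We take the flux $(\mu_i-\mu_j)/(4f_{ij})$ from $K_i$ to $K_j$, and zero on the other faces. The bound holds because $f_{ij}=|K_i\cap K_j|\ge ch^2$.

The pair $r^k=Ps^k$, $F^k=\tilde J^k-Y(Ds^k)$ solves the discrete continuity equation and has the right endpoints. For $t\in[t^{k-1},t^k]$ and $\sigma\in\Sigma_K$, \eqref{eq:divG} shows that
\[
r_K^{k-1},\,r^k_K=\rho+Q:E_K+O(h+\tau),\qquad F^k_{K,\sigma}=\rho u\cdot n_{K,\sigma}+O(h+\tau),
\]
with the smooth functions evaluated at $(t,\bar x_\sigma)$. In particular $r^k>0$. By monotonicity and homogeneity, a relative change of order $h+\tau$ in the arguments of $M_\sigma$ causes a relative change of at most that order in its value. Inserting $(r,F)$ in \eqref{eq:Wh} gives (2).
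\end{proof}

\begin{proposition}\label{prop:upper}
Let $\chi$ be smooth, with values in $[0,1]$ and compact support in $(0,1)\times\operatorname{int}\Omega$. There are $c,C>0$ such that
\[
W_{N,\Tc}^2\le W_2^2-c\int_0^1\!\!\int_{\Omega_\Tc}\chi\,(u\cdot Eu)^2+C(h+\tau).
\]
\end{proposition}

\begin{proof}
Put $e=u\cdot Eu$. We apply lemma \ref{lem:comp} with $Q=s\chi\rho\,u\otimes u$, where $s>0$ is so small that $s|e|\le1/2$. Then $\rho+Q:E=\rho(1+s\chi e)$. For $|b|,|b'|\le1/2$, condition \eqref{eq:mean} and the bound $M_\sigma\ge\min$ give
\[
\frac1{M_\sigma(1+b,1+b')}\le\theta_{K,\sigma}(1-b)+\theta_{L,\sigma}(1-b')+C(b^2+b'^2).
\]
Insert this in the lemma and collect the terms belonging to each simplex of $\Tc$. The field $E$ is constant there, and the smooth functions are constant up to $O(h)$. By the definition of $A_K$,
\[
W_{N,\Tc}^2\le\int_0^1\!\!\int_{\Omega_\Tc}\Big(\rho\,(|u|^2+e)(1-s\chi e)+C_0s^2\chi e^2\Big)+C(h+\tau),
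\]
with $C_0$ independent of $s$. The integrals of $\rho e$ and of $\chi\rho|u|^2e$ are $O(h)$ by point (1) of the lemma. By \eqref{eq:W}, what remains of the integral is $W_2^2-s\iint(\rho-C_0s)\chi e^2$. It suffices to fix $s\le\min\rho/(2C_0)$.
\end{proof}

We also need a bound from below. It is the duality argument of \cite[Theorem 3.4]{NT}, with the dependence on the anisotropy made explicit.

\begin{lemma}\label{lem:lower}
For the non-enriched scheme, suppose that $x_K\in K$ and $A_K\le\Lambda\,\Id$ for all $K$, with $\Lambda\geq1$. Then $\Lambda W_{N,\Tc}^2\ge W_2^2-C(h+\tau)$.
\end{lemma}

\begin{proof}
Let $(r,F)$ be a competitor in \eqref{eq:Wh} with finite cost. Put $\phi^k_K=\phi(t^k,x_K)$ and $\bar\phi^k=(\phi^k+\phi^{k-1})/2$. The continuity equation gives
\[
\frac1\tau\sum_Km_K(r^k_K\phi^k_K-r^{k-1}_K\phi_K^{k-1})=\sum_{\sigma=K|L}m_\sigma F^k_{K,\sigma}(\bar\phi^k_L-\bar\phi^k_K)+\sum_Km_K\bar r_K^kD\phi^k_K .
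\]
With $u$ evaluated at $(t^k,x_K)$, we have $(\bar\phi^k_L-\bar\phi^k_K)/d_\sigma=u\cdot n_{K,\sigma}+O(h+\tau)$ and $D\phi^k_K=-|u|^2/2+O(\tau)$. By Young's inequality and the first inequality in \eqref{eq:mean}, the right-hand side is at most
\[
\frac\Lambda2\sum_{\sigma=K|L}m_\sigma d_\sigma\frac{|F^k_{K,\sigma}|^2}{M_\sigma(\bar r^k_K,\bar r^k_L)}+\sum_Km_K\bar r^k_K\Big(\frac{u\cdot A_Ku}{2\Lambda}-\frac{|u|^2}2+C(h+\tau)\Big).
\]
The second sum is at most $C(h+\tau)$. Multiply by $\tau$ and sum over $k$. By \eqref{eq:W}, the left-hand side becomes $W_2^2/2+O(h)$.
\end{proof}

\subsection{A gap that is uniform in the mesh}

Call a smooth geodesic \emph{nondegenerate} if there is $x_0\in\operatorname{int}\Omega$ such that no nonzero quadratic form vanishes on all the velocities $u(t,x_0)$, $0\le t\le1$. Such a geodesic detects the anisotropy near $x_0$ however the cells are oriented.

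\begin{theorem}[Failure of convergence]\label{th:gap}
Every $\Omega$ carries a nondegenerate interior smooth geodesic. For each such geodesic and each $\zeta$ there is $c>0$ such that
\[
W_{N,\Tc}^2\le W_2^2-c
\]
for every discretization of type \textup{(a)}, \textup{(b)}, \textup{(c)} or \textup{(d)} that satisfies the assumptions of section \ref{sec:scheme} and has $h+\tau\le c$.
\end{theorem}

\begin{proof}
Place the origin in the interior of $\Omega$ and let $U_i(t)=\exp(2^it)$ for $1\le i\le d$. The map $t\mapsto-tU_i(t)$ is invertible near $0$. So there are smooth functions $f_i$ with $f_i'(-tU_i(t))=U_i(t)$ for small $|t|$. Choose $\phi_0\in C_c^\infty(\operatorname{int}\Omega)$ equal to $\sum_if_i(x_i)$ near the origin.

For $0\le t\le t_0$, with $t_0$ small, $X_t=\mathrm{id}+t\nabla\phi_0$ is a diffeomorphism of $\Omega$. Define $\phi(t,X_t(x))=\phi_0(x)+\frac t2|\nabla\phi_0(x)|^2$, and let $\rho(t,\cdot)$ be the image of the uniform density under $X_t$. This pair solves \eqref{eq:geo}, with $u(t,X_t(x))=\nabla\phi_0(x)$. Taking $x=-tU(t)$ gives $u(t,0)=U(t)$. The products $U_iU_j$, $i\le j$, are exponentials with distinct exponents, hence linearly independent. So $(\rho(t_0t,\cdot),t_0\phi(t_0t,\cdot))$ is nondegenerate and interior.

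Now take any such geodesic. By continuity and compactness of the unit sphere of symmetric matrices, there are $\varepsilon,c_1>0$ and a closed ball $V\subset\operatorname{int}\Omega$ around $x_0$ such that
\[
\int_\varepsilon^{1-\varepsilon}\big(u(t,x)\cdot Zu(t,x)\big)^2\ed t\ge c_1|Z|^2\qquad\text{for all }x\in V\text{ and all symmetric }Z .
\]
Choose $\chi=1$ on $[\varepsilon,1-\varepsilon]\times V$. Since $E$ does not depend on time, proposition \ref{prop:upper} gives
\[
W_{N,\Tc}^2\le W_2^2-c_2\int_V|E|^2+C(h+\tau).
\]
For small $h$, the ball $V$ contains at least $c_3h^{-d}$ disjoint balls of radius $Rh$. By corollary \ref{cor:dense}, each contains a simplex on which $|E|\ge\gamma/4$. In case (d) we use here that $\Tc$ is of type (a), together with lemma \ref{lem:nested}. These simplices have volume at least $c_4h^d$. Hence $\int_V|E|^2\ge c_3c_4\gamma^2/16$, which proves the theorem.
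\end{proof}

\subsection{The body-centered cubic mesh}

The planes $x_i\pm x_j\in\frac1n\mathbb Z$, $i\neq j$, cut $\R^3$ into congruent well-centered tetrahedra, the Delaunay cells of a body-centered cubic lattice. They give fitted meshes of
\[
\Omega=\{|x_2|+|x_3|\le1,\ |x_1|+|x_2|\le2,\ |x_1|+|x_3|\le2\}.
\]
This domain is a prism for $|x_1|\le1$. It therefore carries nonconstant smooth geodesics with velocity parallel to $e_1$: start from a small potential $\phi_0(x_1)$ supported in $(-1,1)$.

\begin{proposition}\label{prop:bcc}
On these meshes, consider the non-enriched scheme with circumcenters, geometric weights and the linear mean. Then $\eta_h=1/2$. For every smooth geodesic with $u$ parallel to $e_1$,
\[
\lim_{h,\tau\to0}W^2_{N,\Tc}=\tfrac23\,W_2^2 .
\]
\end{proposition}

\begin{proof}
Up to scaling, translation and a signed permutation of the axes, each cell has vertices $(0,\pm1,0)$ and $(1,0,\pm1)$. Its circumcenter is its centroid, and all weights are $1/2$. Say that a cell has type $i$ if its two long edges are orthogonal to $e_i$. Up to sign, its normals are then $(e_i\pm e_j)/\sqrt2$ with $j\ne i$. If it is internal, $A_K=\frac34(\Id+e_i\otimes e_i)$. So $\eta_h=1/2$, and lemma \ref{lem:lower} with $\Lambda=3/2$ gives the lower bound.

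Neighboring cells are mirror images. Hence a face whose normal is not orthogonal to $e_1$ separates a cell of type $1$ from a cell of another type. Take $Q=4\chi\rho\,e_1\otimes e_1$, with a cutoff $0\le\chi<1$. Then $\rho+Q:E$ equals $(1+2\chi)\rho$ on cells of type $1$ and $(1-\chi)\rho$ on the others. On all faces with $u\cdot n_{K,\sigma}\neq0$ the mean is $(1+\chi/2)\rho$. The two parts of lemma \ref{lem:comp} yield
\[
\limsup W_{N,\Tc}^2\le\int_0^1\!\!\int_\Omega\frac{\rho|u|^2}{1+\chi/2}.
\]
Letting $\chi$ tend to $1$ concludes the proof.
\end{proof}

In particular the factor $\Lambda$ in lemma \ref{lem:lower} is attained.

\section{An isotropic tetrahedral mesh}\label{sec:exist}

Condition \eqref{eq:w} says that the spheres with centers $v_i$ and radii $\sqrt{w_i}$ are pairwise orthogonal. Spheres in $\R^3$ bound hyperplanes of the hyperbolic space $\mathbb H^4=\R^3\times(0,\infty)$, and this is where we look for them.

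The space $\mathbb H^4$ is tiled by reflected copies of a compact regular $120$-cell with right dihedral angles \cite{Cox}. We call the hyperplanes spanned by the facets of the tiles \emph{walls}. They have the following properties.
\begin{enumerate}
\item[(W1)] The walls are locally finite, and two distinct walls that meet are orthogonal.
\item[(W2)] There is $D>0$ such that every geodesic segment of length $D$ meets a wall.
\item[(W3)] There is $\delta>0$ such that disjoint walls are at distance at least $\delta$.
\end{enumerate}
For (W2), take $D$ larger than the diameter of a tile. For (W3), note that each point has a neighborhood meeting only the walls through that point, and use compactness of a tile.

No five walls are pairwise orthogonal, since their normals would span a positive definite subspace of dimension five in the Minkowski space $\R^{4,1}$.

There are countably many walls, so we can choose the point at infinity of the half-space model outside all their boundaries. Every wall $\Gamma$ is then a hemisphere with center $v_\Gamma\in\R^3$ and radius $r_\Gamma$. Its squared height above a point $x$ of its base is
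\[
\pi_\Gamma(x)=r_\Gamma^2-|x-v_\Gamma|^2 ,
\]
and we use this formula for all $x\in\R^3$.

\begin{lemma}\label{lem:cover}
There is $R_0$ such that for every $x\in\R^3$ some wall satisfies $r_\Gamma\le R_0$ and $\pi_\Gamma(x)\ge1$.
\end{lemma}

\begin{proof}
Let $T=e^{6D}$. The segment $\{x\}\times[1,T]$ has hyperbolic length $6D$ and meets each wall at most once. By (W2) it meets at least five walls. Two of them are not orthogonal, so they are disjoint by (W1).

The base balls of these two walls both contain $x$, so they are nested. Call them $B(v,r)\subset B(v',r')$. Since $|x-v'|\le r+|v-v'|$ and $r'^2-|x-v'|^2\le T^2$,
\[
0\le r'-r-|v-v'|\le r'-|x-v'|\le T^2/r' .
\]
The distance between two nested hemispheres has hyperbolic cosine $(r^2+r'^2-|v-v'|^2)/(2rr')$. By (W3),
\[
\cosh\delta-1\le\frac{(r'-r)^2-|v-v'|^2}{2rr'}\le\frac{T^2}{rr'}\le\frac{T^2}{r^2}.
\]
The inner wall thus has the required properties, with $R_0=T(\cosh\delta-1)^{-1/2}$.
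\end{proof}

\begin{theorem}[Isotropy in dimension three]\label{th:exist}
For some $\zeta$ there is an admissible face-to-face tetrahedral tiling of $\R^3$ of size $1$ satisfying \eqref{eq:reg}, with centers inside their cells, $d_{K,\sigma}\ge1/\zeta$, geometric weights at least $1/\zeta$, and $A_K=\Id$ for all $K$.

Scale this tiling by $h$ and let $\Tc$ consist of the cells contained in $\Omega$. Then $\eta_h=0$. For every interior smooth geodesic and small $h+\tau$, the non-enriched scheme with geometric weights and any means satisfying \eqref{eq:mean} obeys
\[
|W_{N,\Tc}^2-W_2^2|\le C(h+\tau).
\]
\end{theorem}

\begin{proof}
Let $\mathcal W$ be the set of walls with $1\le r_\Gamma\le R_0$. Their highest points lie in $\R^3\times[1,R_0]$. By (W1), only finitely many of them have their center in a given bounded set. We take the weighted Delaunay subdivision \cite{Aur} of these centers, and check directly that it has the required properties. Set
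\[
f(x)=\frac{|x|^2}2+\frac12\max_{\Gamma\in\mathcal W}\pi_\Gamma(x)=\max_{\Gamma\in\mathcal W}\Big(v_\Gamma\cdot x+\frac{r_\Gamma^2-|v_\Gamma|^2}2\Big).
\]
By lemma \ref{lem:cover}, $1\le\max_{\mathcal W}\pi_\Gamma\le R_0^2$. Call a wall \emph{active} at $x$ if it attains the maximum; its center is then within $R_0$ of $x$. The function $f$ is convex and is locally a maximum of finitely many affine functions. So $\partial f(x)$ is the convex hull of the active centers.

All walls active at $x$ pass through the same point of $\mathbb H^4$ above $x$. By (W1) they are pairwise orthogonal, that is,
\begin{equation}\label{eq:orthwalls}
|v_\Gamma-v_{\Gamma'}|^2=r_\Gamma^2+r_{\Gamma'}^2 .
\end{equation}
Their centers thus form a configuration isometric to the points $r_\Gamma e_\Gamma$, with $(e_\Gamma)$ orthonormal. They are therefore affinely independent, and $\partial f(x)$ is a simplex.

These simplices form a locally finite family. They cover $\R^3$ because $f$ is superlinear. To see that they meet face to face, let $p\in\partial f(x)\cap\partial f(x')$, so that $f(x')=f(x)+p\cdot(x'-x)$. Write $p$ as a convex combination of centers active at $x$. The same combination of the corresponding affine functions takes the value $f(x')$ at $x'$. Hence every wall with a positive coefficient is also active at $x'$, and $p$ lies in the hull of the common vertices. By local finiteness, the three-dimensional simplices alone cover $\R^3$, and they form a face-to-face tiling.

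On a tetrahedron $K$ of this tiling, put $w_i=r_i^2$ and $\ell_i=w_i/(3H_i)>0$. By \eqref{eq:orthwalls}, condition \eqref{eq:w} holds. Take for $x_K$ the point $y$ of lemma \ref{lem:simplex}, so that $x_K+\ell_in_i=\bar x_{\sigma_i}$. Then $x_K$ is inside $K$ and $d_{K,\sigma_i}=\ell_i$. The centers of two neighboring cells lie on the normal through the centroid of their common face, so the tiling is admissible. With geometric weights, $A_K=\Id$.

Each cell, with its center, is determined up to isometry by a point $(w_i)$ of the compact set $[1,R_0^2]^4$. This gives all the uniform bounds, after rescaling to size $1$.

Restricting the scaled tiling to $\Omega$ only removes nonnegative terms from $A_K$, so $A_K\le\Id$. The error estimate follows from lemma \ref{lem:lower} with $\Lambda=1$ and proposition \ref{prop:upper} with $\chi=0$.
\end{proof}

This shows that case (c) of theorem \ref{th:gap} does not extend to $d=3$. The last step of the proof also applies to the tiling by equilateral triangles, so cases (a) and (b) do not extend to $d=2$.

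\begin{remark}\label{rem:five}
If centers may lie on faces, there is a simpler isotropic mesh, which fits a cube. Split each cube of a Cartesian grid of step $\varepsilon$ into a regular tetrahedron and four corner tetrahedra, alternating the orientation. Condition \eqref{eq:w} holds with $w=\varepsilon^2$ at the vertices of the regular tetrahedra and $w=0$ at the others. Lemma \ref{lem:simplex} places the center of a regular cell at its centroid, and that of a corner cell at the centroid of its equilateral face. Every internal face has $d_\sigma>0$, and $\eta_h=0$, so \eqref{eq:NT} gives first-order convergence. Some weights vanish, so this example does not replace theorem \ref{th:exist}.
\end{remark}

\section{Perspectives}

On regular simplicial meshes and with smooth means, the TPFA transport distance can be consistent with circumcenters only up to dimension two, and with weights bounded away from zero only up to dimension three. We leave three questions open.
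\begin{enumerate}
\item We do not know whether an isotropic tetrahedral mesh with interior centers can be periodic, or can be fitted to a cube at arbitrarily small scales with uniform regularity.
\item Case (c) assumes positive weights. If weights may vanish, right dihedral angles appear, as in remark \ref{rem:five}, and the results of \cite{KPP} no longer apply. Apart from case (a), we do not know whether isotropic tilings of this kind exist for $d\ge4$.
\item The constant $1/500$ in proposition \ref{prop:500} has not been optimized. Its best value would say how close to isotropic a well-centered tetrahedral mesh can be.
\end{enumerate}

\end{document}
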